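# Fused Gromov-Wasserstein barycenters of random graphs: a sample complexity of order log³ N

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gromov-Wasserstein and Fused Gromov-Wasserstein barycenters are used to average graphs whose nodes are not in correspondence. A graph on $N$ nodes has about $N^2$ parameters and the barycenter objective is not convex, so standard guarantees require a number of sample graphs polynomial in $N$. In this paper we determine the true dependence on $N$: for any fixed, sufficiently small excess risk, $\Theta(\log^3N)$ independent graphs are necessary and sufficient. The upper bound holds for every distribution on bounded attributed graphs, in any feature dimension, and is attained by solving quasi-polynomially many linear programs. The lower bound holds for all estimators, already on simple unlabeled graphs.

*Keywords:* optimal transport, Fréchet means of graphs, Gromov-Wasserstein barycenters, sample complexity.

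## 1. Introduction

We study how many graphs must be observed in order to learn their average. Molecules, meshes and social networks usually come without a common labeling of their nodes, so they must be aligned before they can be compared. The Gromov-Wasserstein (GW) distance [18, 22] aligns them through a coupling of their nodes. The Fused Gromov-Wasserstein (FGW) distance [23] uses the same coupling to compare node features as well. The associated Fréchet means, or barycenters, are used to summarize, cluster and predict graphs [8, 20, 23].

The statistical theory of such averages says little about the size of the graphs. For unlabeled networks with a fixed number $N$ of nodes, Kolaczyk et al. [15] prove consistency and a central limit theorem. Covering the set of $N\times N$ matrices shows that $O(N^2\varepsilon^{-2}\log(1/\varepsilon))$ samples suffice to come within $\varepsilon$ of the best $N$-node mean. General rates for barycenters in metric spaces depend on metric entropy [2], or assume that geodesics from the barycenter can be extended [16]. The risk bound for FGW prediction in [8] has a constant that depends on the space of graphs. Other work concerns estimating one GW distance from sampled nodes [17, 24], the hardness of computing it [7], and certifying a computed mean [19].

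The situation is better for Wasserstein barycenters on a known set of $N$ points. There the objective is convex in the weights, and mirror descent needs only $O(\varepsilon^{-2}\log N)$ samples [12]. For graphs there is no common support and convexity fails. To our knowledge, neither a distribution-free upper bound below a power of $N$ nor a lower bound growing with $N$ was known.

This paper shows that the answer is $\log^3N$. We first define the problem. We then give an estimator and a lower bound that matches it in $N$, and we derive consequences for finite data sets, metric spaces and means defined by permutations. The proofs of the theorems are gathered in Section 5.

**Notations.** We write $[m]=\{1,\dots,m\}$, $\Sigma(Z)$ for the probability vectors on a finite set $Z$, $\Pi(h,h')$ for the couplings of $h$ and $h'$, and $\mathrm{TV}$ for total variation. The dual of a vector space $D$ is $D^*$. The constants $c_1,c_2,\dots$ and $N_0$ are positive and absolute.

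**Assumption.** Features lie in a closed ball $\mathbb B$ of radius $1/2$ centered at the origin of a separable Hilbert space. Minimizers and subgradients are chosen measurably. Estimators may be randomized.

## 2. Attributed graphs and Fused Gromov-Wasserstein barycenters

### 2.1 Comparing attributed graphs

**Definition 2.1 (Attributed graphs).** An attributed graph is a tuple $G=(V,h,C,a)$, where $V$ is finite, $h\in\Sigma(V)$, $C:V^2\to[0,1]$ is symmetric and $a:V\to\mathbb B$. We denote by $\mathcal G$ the set of all attributed graphs and by $\mathcal G_N$ those with $|V|\le N$. A simple graph is given uniform weights, its adjacency matrix as $C$, and $a=0$.

**Definition 2.2 (FGW cost [23]).** For $\alpha\in[0,1]$,
$$\ell(G,G')=\min_{\pi\in\Pi(h,h')}\sum_{v,v',w,w'}\Big[(1-\alpha)\|a(v)-a'(v')\|^2+\alpha\big(C(v,w)-C'(v',w')\big)^2\Big]\pi(v,v')\,\pi(w,w').$$

This cost lies in $[0,1]$. It is the squared Wasserstein distance between features for $\alpha=0$, and the squared GW distance for $\alpha=1$.

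**Example 2.3.** Let $\alpha=1$, let $G$ be one edge with node weights $(t,1-t)$, and let $G'$ be an isolated node. Then $\ell(G,G')=2t(1-t)$. So the cost need not be convex in the weights, even when the structure is fixed.

### 2.2 Learning a barycenter

**Definition 2.4 (Risk and minimax excess risk).** For a distribution $P$ on $\mathcal G_N$ and $M\in\mathcal G$, let
$$F_P(M)=\mathbb E_{G\sim P}\,\ell(M,G),\qquad F_P^*=\inf_{M\in\mathcal G}F_P(M).$$
The minimax excess risk is
$$\mathcal R(N,n)=\inf_{\hat M}\sup_P\big(\mathbb E F_P(\hat M)-F_P^*\big),$$
where $\hat M$ ranges over $\mathcal G$-valued estimators based on $n$ independent draws from $P$.

The benchmark $F_P^*$ allows barycenters with any number of nodes. We use excess risk because the barycenter need not be unique.

## 3. Statistical properties of FGW barycenters

### 3.1 Sample complexity

**Theorem 3.1 (Sample complexity).** For all $\alpha\in(0,1]$, $N\ge N_0$ and $n\ge1$,
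$$c_1\,\alpha\,\min\Big\{1,\frac{\log^3N}{n}\Big\}^{2}\ \le\ \mathcal R(N,n)\ \le\ c_2\Big(\frac{\log^3N}{n}\Big)^{1/9}.$$

For fixed $\alpha$, the excess risk can therefore be made to vanish uniformly if and only if $n/\log^3N\to\infty$. For each fixed $\varepsilon<c_1\alpha$, the number of graphs needed for excess risk $\varepsilon$ is $\Theta(\log^3N)$. The theorem does not determine the optimal power of $\varepsilon$.

### 3.2 An estimator

The estimator first builds a support from a few sample graphs, and then learns weights on it.

Given graphs $G_j=(V_j,h_j,C_j,a_j)$, $j\in[k]$, put $Z=V_1\times\dots\times V_k$ and
$$\bar C(z,z')=\frac1k\sum_jC_j(z_j,z_j'),\qquad \bar a(z)=\frac1k\sum_ja_j(z_j),\qquad M(\mu)=(Z,\mu,\bar C,\bar a).$$
Such averages on a product space describe geodesics [22, 23] and multi-marginal barycenters [4].

For another graph $G=(V,h,C,a)$, define a matrix $K$ indexed by $\Xi=Z\times V$:
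$$K\big((z,v),(z',v')\big)=(1-\alpha)\|\bar a(z)-a(v)\|^2+\alpha\big(\bar C(z,z')-C(v,v')\big)^2\in[0,1].$$
Then $\ell(M(\mu),G)=\min_{\pi\in\Pi(\mu,h)}\langle\pi,K\pi\rangle$. We linearize this expression by guessing a few matched pairs, a technique due to Arora, Frieze and Kaplan [3].

**Definition 3.2 (Anchored cost).** For a list of anchors $\sigma\in\Xi^T$, let $K_\sigma(\xi)=\frac1T\sum_{l\le T}K(\xi,\sigma_l)$ and
$$\ell_\sigma(\mu,G)=\min_{\pi\in\Pi(\mu,h)}\Big\{\langle\pi,K_\sigma\rangle+\max_{\xi\in\Xi}\,(K\pi-K_\sigma)(\xi)\Big\}.$$

This is the value of a linear program. Fix an integer $k\ge1$ and set
$$L=\log(2N^{k+1}),\qquad T=\lceil k^2L\rceil,\qquad n'=\lceil k^2T^2L\rceil .$$
The estimator has four steps.

1. Use $k$ samples to build $Z$, $\bar C$ and $\bar a$.
2. Take $T$ further samples $G'_1,\dots,G'_T$. For every choice of anchor lists $\sigma^1,\dots,\sigma^T$, start from the uniform $\mu_1\in\Sigma(Z)$ and iterate
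$$\mu_{t+1}\propto\mu_t\exp\big(-\sqrt{2L/T}\,g_t\big),$$
where $g_t$ is a subgradient of $\ell_{\sigma^t}(\cdot,G'_t)$ at $\mu_t$ with $\|g_t\|_\infty\le1$. Collect $\mu_1,\dots,\mu_T$ from all runs in a list $\mathcal L$.
3. Choose $\hat\mu\in\mathcal L$ minimizing the average of $\min_\sigma\ell_\sigma(\mu,G)$ over $n'$ further samples.
4. Draw $k^2N$ points independently from $\hat\mu$. Return the graph $\hat M$ on these points, with equal weights, structure $\bar C$ and features $\bar a$.

Forming a finite class by enumerating the runs of an online learner is a device from [5].

**Theorem 3.3 (Upper bound).** Let $\alpha\in[0,1]$, $N\ge2$ and $k\ge1$. The estimator uses at most $c_3k^9\log^3N$ samples and solves $\exp(O(k^7\log^3N))$ linear programs, each with $N^{O(k)}$ variables and constraints. For every $P$ on $\mathcal G_N$,
$$\mathbb EF_P(\hat M)\le F_P^*+9/k .$$

The proof is in Section 5.1. For fixed $k$, a run has $O(\log N)$ rounds, a round uses $O(\log N)$ anchors, and an anchor takes $O(\log N)$ bits. The next result shows that this product cannot be reduced.

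### 3.3 A matching lower bound

**Theorem 3.4 (Lower bound).** Let $\alpha\in(0,1]$, $N\ge N_0$ and $n\ge1$. For every estimator $\hat M$ there is a distribution $P$ on simple graphs with at most $N$ nodes such that
$$\mathbb EF_P(\hat M)-F_P^*\ge c_1\,\alpha\,\min\{1,(\log^3N)/n\}^2 .$$

The proof, in Section 5.2, hides $m^3$ bits in a graph with $2^{O(m)}$ nodes. A sample is obtained by erasing some edges, in such a way that its isomorphism class reveals only one bit. A good barycenter must nevertheless predict most of the bits.

The construction combines parity gadgets in the style of Cai, Fürer and Immerman [9] with secret sharing by algebraic-geometry codes [11]. The fact that dense pairwise tests can check about $\log^2N$ bits is familiar from birthday repetition [1]. We obtain a third logarithm from shifts that each node chooses separately.

## 4. Applications and variants

**Barycenter of a finite data set.** Apply Theorem 3.3 with $k=\lceil9/\varepsilon\rceil$ to the uniform distribution on any finite list of graphs in $\mathcal G_N$. The output has $O(N/\varepsilon^2)$ nodes, and its expected objective is within $\varepsilon$ of the global optimum. It requires $\exp(O(\varepsilon^{-7}\log^3N))$ linear programs, whatever the length of the list.

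**Metric measure spaces.** If every $C$ is a metric, the output is a pseudometric. Conversely, replace each adjacency matrix $A$ of Section 5.2 (with $t=1$) by the metric equal to $1-A/2$ off the diagonal. The affine change divides the lower bound by $4$, since clipping a candidate to $[1/2,1]$ can only improve it. Setting the diagonal to zero changes each cost by at most $\alpha/|V|$. So $\Theta(\log^3N)$ is also the sample complexity for $N$-point metric measure spaces of diameter at most one.

**Means defined by permutations.** In [15] the mean has as many nodes as the data, and alignments are permutations. Restricting to permutations can only increase the risk of an estimator. The comparison graph in Proposition 5.8 has the same nodes as the data and is aligned by permutations. Hence the lower bound $\Omega(\log^3N)$ at constant accuracy holds in that model too, for the graph sizes constructed there. We do not claim the upper bound in that model, because our estimator uses more nodes.

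## 5. Proofs of the statistical properties

### 5.1 Proof of Theorem 3.3: upper bound

**Lemma 5.1 (A few graphs provide a support).** If $G_1,\dots,G_k$ are independent with law $P$, then
$$\mathbb E\min_{\mu\in\Sigma(Z)}F_P(M(\mu))\le(1+1/k)F_P^* .$$

*Proof.* We use Maurey's sampling argument. Fix $M^\circ=(V^\circ,h^\circ,C^\circ,a^\circ)\in\mathcal G$ and let $G_0\sim P$ be a further independent graph. For $0\le j\le k$, let $\pi_j$ be an optimal coupling between $M^\circ$ and $G_j$. Draw $o,o'$ independently from $h^\circ$, independently of the graphs. Then draw $v_j\sim\pi_j(\cdot\mid o)$ and $v_j'\sim\pi_j(\cdot\mid o')$, all conditionally independent.

Given the graphs, $(v_j)_j$ and $(v'_j)_j$ are independent copies of each other, and $v_0\sim h_0$. The law $\mu$ of $(v_1,\dots,v_k)$ does not depend on $G_0$. Put
$$Y_j=\big(\sqrt{1-\alpha}\,a_j(v_j),\ \sqrt\alpha\,C_j(v_j,v_j')\big),\qquad Y^\circ=\big(\sqrt{1-\alpha}\,a^\circ(o),\ \sqrt\alpha\,C^\circ(o,o')\big).$$
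Given only $(o,o')$, the vectors $Y_0,\dots,Y_k$ are i.i.d. Therefore
$$\mathbb EF_P(M(\mu))\le\mathbb E\Big\|Y_0-\frac1k\sum_{j=1}^kY_j\Big\|^2=\Big(1+\frac1k\Big)\mathbb E\big\|Y_0-\mathbb E[Y_0\mid o,o']\big\|^2 .$$
The last expectation is at most $\mathbb E\|Y_0-Y^\circ\|^2=F_P(M^\circ)$. Take the infimum over $M^\circ$. ∎

**Lemma 5.2 (Properties of the anchored cost).** Let $G\in\mathcal G_N$.

1. $\ell(M(\mu),G)\le\ell_\sigma(\mu,G)$ for all $\mu$ and $\sigma$.
2. For each $\mu$ there is $\sigma$ with $\ell_\sigma(\mu,G)\le\ell(M(\mu),G)+\sqrt{2L/T}$.
3. The map $\mu\mapsto\ell_\sigma(\mu,G)$ is convex, and at every point it has a subgradient of sup norm at most $1$.

*Proof.* (1) Write $\langle\pi,K\pi\rangle=\langle\pi,K_\sigma\rangle+\langle\pi,K\pi-K_\sigma\rangle$ and bound the last average by the maximum.

(2) Let $\pi$ be optimal for $\ell(M(\mu),G)$ and draw the anchors independently from $\pi$. Hoeffding's maximal inequality gives
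$$\mathbb E\|K_\sigma-K\pi\|_\infty\le\sqrt{\log(2|\Xi|)/(2T)}\le\sqrt{L/(2T)} .$$
Choose $\sigma$ for which the norm is at most this bound, and insert $\pi$ in Definition 3.2.

(3) The objective is convex in $\pi$ and the constraints are linear in $(\pi,\mu)$, so the value is convex in $\mu$. Gluing $\pi\in\Pi(\mu,h)$ with a maximal coupling of $\mu$ and $\mu'$ gives $\pi'\in\Pi(\mu',h)$ with $\mathrm{TV}(\pi,\pi')\le\mathrm{TV}(\mu,\mu')$. Each of the two terms of the objective changes by at most this amount. So $\ell_\sigma$ is $1$-Lipschitz for $\|\cdot\|_1$.

The function $\mu\mapsto\min_{\mu'\in\Sigma(Z)}\{\ell_\sigma(\mu',G)+\|\mu-\mu'\|_1\}$ is thus a convex $1$-Lipschitz extension to $\mathbb R^Z$. Any of its subgradients is suitable, and one is given by linear programming duality. ∎

*Proof of Theorem 3.3.* Condition on the first $k$ samples, and let $\bar\mu$ minimize $F_P(M(\mu))$. Consider the run in which $\sigma^t$ is given by Lemma 5.2(2) for $\bar\mu$ and $G_t'$. In this run $\mu_t$ is independent of $G'_t$.

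For vectors with $\|g_t\|_\infty\le1$, exponential weights with step $\eta$ satisfy $\sum_t\langle g_t,\mu_t-\bar\mu\rangle\le\eta^{-1}\log|Z|+\eta T/2$ [10, Theorem 2.2]. With Lemma 5.2 this yields
$$\frac1T\sum_t\ell(M(\mu_t),G_t')\le\frac1T\sum_t\ell_{\sigma^t}(\bar\mu,G'_t)+\sqrt{\frac{2L}T}\le\frac1T\sum_t\ell(M(\bar\mu),G'_t)+\frac{2\sqrt2}k .$$
Taking expectations and using Lemma 5.1,
$$\mathbb E\min_{\mu\in\mathcal L}F_P(M(\mu))\le F_P^*+(1+2\sqrt2)/k .$$

We have $\log|\mathcal L|\le\log T+T^2L\le2T^2L$. By Lemma 5.2, step 3 minimizes the empirical average of $\ell$ over $\mathcal L$ up to $\sqrt2/k$. By Hoeffding's maximal inequality, this step adds at most
$$\sqrt2/k+\sqrt{\log|\mathcal L|/(2n')}\le(\sqrt2+1)/k$$
to the expected risk.

For step 4, let $N'=k^2N$. Fix $G\in\mathcal G_N$ and an optimal coupling $\pi$ between $M(\hat\mu)$ and $G$. For each sampled point $z_l$, draw $v_l\sim\pi(\cdot\mid z_l)$. The empirical measure of the pairs has expected quadratic cost at most $\ell(M(\hat\mu),G)+1/N'$. Its second marginal $\hat h$ satisfies $\mathbb E\,\mathrm{TV}(\hat h,h)\le\frac12\sqrt{N/N'}$. Correcting that marginal by gluing changes the quadratic cost by at most $2\,\mathrm{TV}(\hat h,h)$. So step 4 adds at most $2/k$.

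The total is $(4+3\sqrt2)/k\le9/k$. Since $L\le3k\log N$, the number of samples is $k+T+n'=O(k^9\log^3N)$. The number of linear programs is $\exp(O(T^2L))=\exp(O(k^7\log^3N))$. ∎

### 5.2 Proof of Theorem 3.4: lower bound

We first construct a code and a rigid graph, and then the hard family. We compare its Fréchet variances and conclude by a Bayesian argument.

**Lemma 5.3 (A code that reveals one coordinate).** Let $\delta=2^{-21}$ and let $m\ge32$ be a power of $32$. There are a set $X$ with $|X|\le2^{25}m$, a linear space $U\subset\mathbb F_2^X$ of dimension at most $90m$, and maps $f_i:X\to\mathbb F_2$ and $e_i:X\to\mathbb F_2^{20}$ for $i\in[m]$, such that the spaces
$$W_i=\{x\mapsto\langle e_i(x),u(x)\rangle:\ u\in U^{20}\}$$
satisfy:

- (a) $f_j\in W_i$ whenever $j\ne i$;
- (b) $f_i$ differs from every element of $W_i$ on at least a fraction $\delta$ of $X$.

*Proof.* Let $\mathbb F=\mathbb F_{1024}$. The tower of Garcia and Stichtenoth [13] provides, for each such $m$, a function field over $\mathbb F$ of genus at most $m$ with at least $31m$ rational places. Select distinct rational places $\infty,o_1,\dots,o_m$, and a set $X_0$ of $28m$ others.

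Let $A$ be the Dedekind ring of functions regular outside $\infty$. Let $A_d$ consist of those with pole order at most $d$, and let $\mathfrak m_i$ be the ideal of $o_i$. We use three standard facts from Riemann–Roch theory [21, Chapter 1]:

- $\dim A_d\le d+1$.
- A nonzero $g\in A_d$ has $\dim A/(g)\le d$, and hence at most $d$ zeros.
- The map $A_d\to A/J$ is onto for every ideal $J$ with $\dim A/J\le d-2m$.

Choose $\hat f_j\in A_{3m}$ with $\hat f_j(o_i)=\mathbf 1_{i=j}$. Choose $g_i\in A_{3m}$ in $\mathfrak m_i\setminus\mathfrak m_i^2$, so that $(g_i)=\mathfrak m_iJ_i$ with $J_i$ coprime to $\mathfrak m_i$. Choose $g_i'\in A_{5m}$ congruent to $0$ modulo $\mathfrak m_i$ and to $1$ modulo $J_i$.

For $j\ne i$ we have $\hat f_j(1-g_i')\in(g_i)$, and therefore
$$\hat f_j\in g_iA_{8m}+g_i'A_{8m}.\tag{1}$$
For any $\psi,\psi'\in A_{8m}$, the function $\hat f_i-g_i\psi-g_i'\psi'$ lies in $A_{13m}$ and equals $1$ at $o_i$. Hence
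$$\hat f_i\ne g_i\psi+g_i'\psi'\quad\text{on at least half of }X_0.\tag{2}$$

We now pass to $\mathbb F_2$. Let $\omega_1,\dots,\omega_{10}$ be a basis of $\mathbb F$ over $\mathbb F_2$, and let $(\omega_l^*)$ be its dual basis for the trace. On $X=X_0\times\mathbb F\times\mathbb F$, with points $(x,\beta,\gamma)$, define
$$U=\{\mathrm{Tr}(\beta\psi(x)):\psi\in A_{8m}\},\qquad f_j=\mathrm{Tr}(\gamma\beta\hat f_j(x)),$$
$$e_i=\big(\mathrm{Tr}(\gamma\omega_lg_i(x)),\ \mathrm{Tr}(\gamma\omega_lg_i'(x))\big)_{l\le10}.$$
The elements of $W_i$ are the functions $\mathrm{Tr}(\gamma\Psi(x,\beta))$, where
$$\Psi(x,\beta)=g_i(x)\sum_l\omega_l\mathrm{Tr}(\beta\psi_l(x))+g'_i(x)\sum_l\omega_l\mathrm{Tr}(\beta\psi'_l(x)),\qquad\psi_l,\psi_l'\in A_{8m}.$$
Taking $\psi_l=\omega_l^*\psi$ and $\psi_l'=\omega_l^*\psi'$ gives $\Psi=\beta(g_i\psi+g_i'\psi')$. So (1) implies (a).

Suppose that, at some $x$, $f_i=\mathrm{Tr}(\gamma\Psi)$ for all $\beta,\gamma$. Then $\beta\hat f_i(x)=\Psi(x,\beta)$ for all $\beta$. Both sides are polynomials in $\beta$ of degree at most $512$, so their coefficients of $\beta$ agree:
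$$\hat f_i(x)=g_i(x)\sum_l\omega_l\psi_l(x)+g_i'(x)\sum_l\omega_l\psi_l'(x).$$
By (2) this fails for at least half of the points $x$. Each such $x$ gives a disagreement at one or more of its $2^{20}$ pairs $(\beta,\gamma)$, which proves (b). ∎

The next lemma is a version for couplings of the robust asymmetry of random graphs; see [14].

**Lemma 5.4 (A rigid graph).** Every set $\mathcal T$ with $J\ge1000$ elements carries a simple graph $H$ with the following property. If $(\tau_1,\tau_2)$ is a random pair in $\mathcal T^2$ with $\tau_1$ uniform, and $(\tau_1',\tau_2')$ is an independent copy, then
$$\Pr\big(H(\tau_1,\tau_1')\ne H(\tau_2,\tau_2')\big)\ge\tfrac1{10}\Pr(\tau_1\ne\tau_2).$$

*Proof.* Choose $H$ uniformly at random. Fix a map $\psi:\mathcal T\to\mathcal T$ with $j\ge1$ non-fixed points. At least $j(J-2)/2$ unordered pairs $e$ satisfy $\psi(e)\ne e$. For each, draw an arc from $e$ to $\psi(e)$, identifying all singletons with one root on which $H=0$.

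Out-degrees are at most one and there are no loops. Deleting one arc from each cycle therefore leaves a forest with at least $j(J-2)/4$ arcs. On this forest the events $H(e)\ne H(\psi(e))$ are independent, each with probability $1/2$. By Hoeffding's inequality, fewer than $j(J-2)/16$ of them occur with probability at most $e^{-j(J-2)/32}$.

There are at most $J^{2j}$ such maps, and $\sum_{j\ge1}J^{2j}e^{-j(J-2)/32}<1$. So for some $H$, every map with $j$ non-fixed points changes $H$ on at least $j(J-2)/8$ ordered pairs of distinct points.

Apply this to a random map whose values $\psi(\tau)$ are drawn independently from the law of $\tau_2$ given $\tau_1=\tau$. Taking expectations and dividing by $J^2$ proves the claim, since $(J-2)/(8J)\ge1/10$. ∎

**The hard family.** Fix the objects of Lemma 5.3. Let $D=(\mathbb F_2^{20})^m$. For $p=(p_1,\dots,p_m)\in D$ and $y\in X$, write $p(y)=\sum_jf_j(y)p_j$.

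A node consists of a *type*
$$(\text{kind},x,y,w,\lambda,\lambda',\zeta)\in\mathcal T=[320]\times X^3\times D^*\times(U^{20})^*\times\mathbb F_2^{60}$$
and a *state*
$$(p,q,r,u,u')\in D\times U^{20}\times U^{20}\times U\times\mathbb F_2^X .$$
The set $V$ of all nodes has size at most $2^{c_4m}$. Types of kinds $1,2,3,4$ are called *core* types, and they form a fraction $1/80$ of $\mathcal T$. Fix a graph $H$ on $\mathcal T$ as in Lemma 5.4.

For $g:X^3\to\mathbb F_2$ we define a simple graph $B_g$ on $V$. Two nodes that are not both core are joined exactly when their types are joined in $H$. Among core nodes, edges only join a node of kind $1$ to a node of kind $2$, $3$ or $4$. For such a pair, read $(x,y,p,q,r)$ from the first node and $(w,\lambda,\lambda',\zeta,u,u')$ from the second. The adjacency bit is
$$\begin{cases}\lambda(p)+u(x)&\text{if the second node has kind }2,\\ \lambda'(q)+u'(x)&\text{if it has kind }3,\\ g(x,y,w)+\big\langle\zeta,(p(y),q(y),r(w))\big\rangle&\text{if it has kind }4.\end{cases}$$

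For $i=(i_1,i_2,i_3)\in I=[m]^3$, set
$$\mathbf f_i(x,y,w)=f_{i_1}(x)f_{i_2}(y)f_{i_3}(w),\qquad\zeta_i(x,y,w)=\big(f_{i_3}(w)e_{i_1}(x),\ f_{i_3}(w)e_{i_2}(y),\ e_{i_3}(w)\big).$$
Let the symmetric mask $S_i$ equal $0$ on pairs of kinds $1$ and $4$ with $\zeta\ne\zeta_i(x,y,w)$, and $1$ on all other pairs. It depends only on the two types. Our graphs are the entrywise products
$$G_{i,b}=S_i\cdot B_{b\mathbf f_i},\qquad(i,b)\in\Theta=I\times\{0,1\}.$$
For $s\in\{0,1\}^I$, let $g_s=\sum_is_i\mathbf f_i$.

**Proposition 5.5 (A masked graph depends on one bit).** For all $s$ and $i$, there is a type-preserving isomorphism between $S_i\cdot B_{g_s}$ and $G_{i,s_i}$.

*Proof.* Split the sum $g_s+s_i\mathbf f_i=\sum_{j\ne i}s_j\mathbf f_j$ into three parts, and apply Lemma 5.3(a) to each.

- The terms with $j_3\ne i_3$ sum to $\langle e_{i_3}(w),r^{xy}(w)\rangle$, for some $r^{xy}\in U^{20}$ depending on $(x,y)$.
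- The terms with $j_3=i_3$ and $j_2\ne i_2$ sum to $f_{i_3}(w)\langle e_{i_2}(y),q^x(y)\rangle$, for some $q^x\in U^{20}$ depending on $x$.
- The remaining terms sum to $f_{i_3}(w)f_{i_2}(y)\langle e_{i_1}(x),u^*(x)\rangle$, for some $u^*\in U^{20}$.

Let $p^x\in D$ have component $u^*(x)$ at index $i_2$ and zero elsewhere. Then
$$g_s+s_i\mathbf f_i=\big\langle\zeta_i(x,y,w),(p^x(y),q^x(y),r^{xy}(w))\big\rangle .$$
At nodes of kind $1$, translate $(p,q,r)$ by $(p^x,q^x,r^{xy})$. At nodes of kind $2$, translate $u$ by $x\mapsto\lambda(p^x)$, which belongs to $U$. At nodes of kind $3$, translate $u'$ by $x\mapsto\lambda'(q^x)$. This bijection preserves the first two adjacency rules. It exchanges $g_s$ and $s_i\mathbf f_i$ in the third rule wherever $S_i=1$. ∎

**Proposition 5.6 (The bit is robustly visible).** There is an absolute constant $\kappa>0$ with the following property. Let $v_0,v_1$ be uniform nodes that always have the same type, and let $(v_0',v_1')$ be an independent copy of the pair. Then, for every $i$,
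$$\Pr\big(G_{i,0}(v_0,v_0')\ne G_{i,1}(v_1,v_1')\big)\ge\kappa .$$

*Proof.* Consider three events for the kinds of $(v_0,v_0')$: they are $(1,2)$; they are $(1,3)$; they are $(1,4)$ and $\zeta=\zeta_i(x,y,w)$. Each has probability at least $320^{-2}2^{-60}$. Let $\epsilon$ be the largest of the three conditional probabilities of disagreement. It suffices to show $\epsilon\ge\delta^3/2$.

In this proof, $(p,q,r)$ denotes the *difference* between the states of $v_0$ and $v_1$, given that they have kind $1$. Likewise $u$ and $u'$ denote the differences for the primed pair, given kinds $2$ and $3$ respectively. The pair $(x,y)$ is uniform, and so are $\lambda$, $\lambda'$ and $w$. Each of $(\lambda,u)$, $(\lambda',u')$ and $w$ is independent of $(x,y,p,q,r)$. Conditioning on $\zeta=\zeta_i(x,y,w)$ does not change the law of $(x,y,p,q,r,w)$, because $\zeta$ is uniform and independent of these variables.

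The three adjacency rules give
$$\Pr(\lambda(p)\ne u(x))\le\epsilon,\qquad\Pr(\lambda'(q)\ne u'(x))\le\epsilon,\tag{3}$$
$$\Pr\big(\chi\,f_{i_3}(w)\ne\langle e_{i_3}(w),r(w)\rangle\big)\le\epsilon,\tag{4}$$
where
$$\chi=f_{i_1}(x)f_{i_2}(y)+\langle e_{i_1}(x),p(y)\rangle+\langle e_{i_2}(y),q(y)\rangle .$$
We eliminate $w$, $y$ and $x$ in turn.

*The variable $w$.* By (4) and Lemma 5.3(b), $\Pr(\chi=1)\le\epsilon/\delta$.

*The variable $y$.* Draw $(\tilde p,\tilde q)$ from the law of $(p,q)$ given $x$, conditionally independently of everything else. By (3), $\Pr(\lambda(p)\ne\lambda(\tilde p))\le2\epsilon$. As $\lambda$ is uniform and independent of $(p,\tilde p)$, we get $\Pr(p\ne\tilde p)\le4\epsilon$. The same holds for $q$. So the bit $\tilde\chi$, defined like $\chi$ with $(\tilde p,\tilde q)$ in place of $(p,q)$, satisfies $\Pr(\tilde\chi=1)\le\epsilon/\delta+8\epsilon$.

Now $y$ is uniform and independent of $(x,\tilde p,\tilde q)$. By Lemma 5.3(a), as a function of $y$, $\tilde\chi$ lies in $\chi_1f_{i_2}+W_{i_2}$, where
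$$\chi_1=f_{i_1}(x)+\langle e_{i_1}(x),\tilde p_{i_2}\rangle .$$
Lemma 5.3(b) then gives $\Pr(\chi_1=1)\le\epsilon/\delta^2+8\epsilon/\delta$.

*The variable $x$.* We use self-correction of linear functions [6]. For $l\le20$, let $\lambda_l\in D^*$ read the $l$-th bit of the component with index $i_2$. Independently of $(x,\tilde p)$, draw a uniform $\bar\lambda\in D^*$. Draw one copy of $u$ from its law given $\lambda=\bar\lambda$ and another from its law given $\lambda=\bar\lambda+\lambda_l$. Let $u_l^*\in U$ be their sum. By (3), $\Pr(u_l^*(x)\ne\lambda_l(\tilde p))\le2\epsilon$.

Thus $u^*\in U^{20}$ is independent of $x$, and $\Pr(u^*(x)\ne\tilde p_{i_2})\le40\epsilon$. A last use of Lemma 5.3(b) gives
$$\delta\le\Pr\big(f_{i_1}(x)\ne\langle e_{i_1}(x),u^*(x)\rangle\big)\le40\epsilon+\frac\epsilon{\delta^2}+\frac{8\epsilon}\delta\le\frac{2\epsilon}{\delta^2}.\qquad∎$$

**Joint alignments.** A *joint alignment* $\Gamma$ is the law of a family $(v_\theta)_{\theta\in\Theta}$ of uniform nodes. Given an independent copy $(v'_\theta)$, put $Y_\theta=G_\theta(v_\theta,v_\theta')$. From now on adjacency bits are treated as real numbers. For $\nu\in\Sigma(\Theta)$, let $\bar Y=\sum_\theta\nu_\theta Y_\theta$ and
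$$\mathrm{var}(\nu,\Gamma)=\mathbb E[\bar Y-\bar Y^2]=\frac12\sum_{\theta,\vartheta}\nu_\theta\nu_\vartheta\Pr(Y_\theta\ne Y_\vartheta),\qquad\mathrm{var}(\nu)=\min_\Gamma\mathrm{var}(\nu,\Gamma).$$
Since $y\mapsto y-y^2$ is $1$-Lipschitz on $[0,1]$,
$$|\mathrm{var}(\nu)-\mathrm{var}(\nu')|\le\mathrm{TV}(\nu,\nu').\tag{5}$$

**Proposition 5.7 (Types can be aligned).** The minimum defining $\mathrm{var}(\nu)$ is attained by a joint alignment in which all the $v_\theta$ have the same type.

*Proof.* Fix $\Gamma$ and let $\tau_\theta$ be the type of $v_\theta$. Put $\eta_{\theta\vartheta}=\Pr(\tau_\theta\ne\tau_\vartheta)$ and $\eta=\sum\nu_\theta\nu_\vartheta\eta_{\theta\vartheta}$. Choose an index $*\in\Theta$ with $\sum_\theta\nu_\theta\eta_{\theta*}\le\eta$.

Set $\tilde v_\theta=v_\theta$ when $\tau_\theta=\tau_*$. Otherwise, if $\tau_*=\tau$, draw $\tilde v_\theta$ from the law of $v_\theta$ given $\{\tau_\theta=\tau,\ \tau_*\ne\tau\}$. Both types are uniform, so
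$$\Pr(\tau_\theta=\tau,\ \tau_*\ne\tau)=\Pr(\tau_*=\tau,\ \tau_\theta\ne\tau).$$
Hence $\tilde v_\theta$ is uniform, and its type is $\tau_*$. Do the same independently for the primed copy, and define $\tilde Y_\theta$ accordingly.

Fix $\theta,\vartheta$. Let $\mathcal E$ be the event that one of $v_\theta,v_\vartheta,v_\theta',v_\vartheta'$ was redrawn. Outside $\mathcal E$ nothing changes. A disagreement $\tilde Y_\theta\ne\tilde Y_\vartheta$ requires both $\tau_*$ and $\tau_*'$ to be core. By independence of the two copies,
$$\Pr(\mathcal E,\ \tilde Y_\theta\ne\tilde Y_\vartheta)\le\tfrac2{80}(\eta_{\theta*}+\eta_{\vartheta*}).$$

The event $H(\tau_\theta,\tau_\theta')\ne H(\tau_\vartheta,\tau_\vartheta')$ is contained in $\mathcal E$, and has probability at least $\eta_{\theta\vartheta}/10$ by Lemma 5.4. It implies $Y_\theta\ne Y_\vartheta$, unless one of these two pairs consists of core types. In that exceptional case, the types at $\theta$ and $\vartheta$ differ in one copy and include a core type in the other. This has probability at most $\frac4{80}\eta_{\theta\vartheta}$. Therefore
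$$\Pr(\mathcal E,\ Y_\theta\ne Y_\vartheta)\ge\eta_{\theta\vartheta}/20 .$$
Averaged over $\nu\otimes\nu$, the first probability is at most $\eta/20$ and the second is at least $\eta/20$. So the new alignment is no worse than $\Gamma$. ∎

Let $\nu_s$ be uniform on $\{(i,s_i):i\in I\}$ and let $\bar\nu$ be uniform on $\Theta$. Below, $\mathbb E_s$ and $\mathbb E_i$ denote uniform averages.

**Proposition 5.8 (A gap between variances).** $\mathrm{var}(\bar\nu)\ge\mathbb E_s\mathrm{var}(\nu_s)+\kappa^2/4$.

*Proof.* Let $\phi=\mathbb E_iS_i$, which is a function of two types. For a function $Q$ on $V^2$, write $[Q]$ for its uniform average. Set
$$V_0=\tfrac12\,\mathbb E_i\big[(1-\phi)(G_{i,0}+G_{i,1})\big].$$

By Proposition 5.5, the graphs $G_{i,s_i}$ can be aligned by type-preserving permutations so that they become $S_i\cdot B_{g_s}$. Their average is then $\phi B_{g_s}$, and
$$\mathrm{var}(\nu_s)\le[\phi(1-\phi)B_{g_s}]=\mathbb E_i[(1-\phi)G_{i,s_i}].$$
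Averaging over $s$ gives $\mathbb E_s\mathrm{var}(\nu_s)\le V_0$.

For $\bar\nu$, take an optimal alignment with equal types, given by Proposition 5.7. Let $d=\mathbb E_i(Y_{i,0}-Y_{i,1})^2$. Both $Y_{i,0}$ and $Y_{i,1}$ vanish when $S_i=0$. Thus $d\le\phi$, and by Cauchy–Schwarz,
$$\bar Y^2\le\phi\ \mathbb E_i\Big(\frac{Y_{i,0}+Y_{i,1}}2\Big)^2=\phi\Big(\bar Y-\frac d4\Big).$$
It follows that $\bar Y-\bar Y^2\ge(1-\phi)\bar Y+d^2/4$. The first term has expectation $V_0$, and $\mathbb Ed\ge\kappa$ by Proposition 5.6. Hence $\mathrm{var}(\bar\nu)\ge V_0+\kappa^2/4$. ∎

*Proof of Theorem 3.4.* Let $m$ be the largest power of $32$ with $2^{c_4m}\le N$. For $N\ge N_0$ we have $m\ge32$ and $m\ge c_5\log N$.

Fix $t\in(0,1]$. For $\nu\in\Sigma(\Theta)$, let $P_\nu$ return the edgeless graph on $V$ with probability $1-t$, and $G_\theta$ with probability $t\nu_\theta$. Let $\rho(\nu)=\sum_\theta\nu_\theta[G_\theta]$ be the mean edge density. We claim that
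$$F^*_{P_\nu}=\alpha\big(t(1-t)\rho(\nu)+t^2\,\mathrm{var}(\nu)\big).\tag{6}$$

Indeed, given $M\in\mathcal G$, glue its optimal couplings with all the $G_\theta$. This produces a joint alignment $\Gamma$. Let $C$ be the structure entry of $M$ at the two independent glued nodes. Dropping the nonnegative feature cost,
$$F_{P_\nu}(M)\ge\alpha\,\mathbb E(C^2-2tC\bar Y+t\bar Y)\ge\alpha\,\mathbb E(t\bar Y-t^2\bar Y^2)=\alpha\big(t(1-t)\rho(\nu)+t^2\,\mathrm{var}(\nu,\Gamma)\big).$$
Conversely, for any $\Gamma$, the graph on $V^\Theta$ with weights $\Gamma$, structure $t\bar Y$ and zero features has risk at most the right-hand side. This proves (6).

Now draw $s$ uniformly and take $n$ samples from $P_{\nu_s}$. Reveal to the estimator the label $(i,s_i)$ of every sample drawn from the hard family, which can only help it. Given the data, the unrevealed bits remain uniform. So the posterior mean $\hat\nu$ of $\nu_s$ satisfies
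$$\mathbb E\,\mathrm{TV}(\hat\nu,\bar\nu)\le\frac{tn}{2m^3}.$$
The risk is linear in the population. Hence the posterior expected risk of $\hat M$ is $F_{P_{\hat\nu}}(\hat M)\ge F^*_{P_{\hat\nu}}$. Also $\mathbb E\rho(\hat\nu)=\mathbb E_s\rho(\nu_s)$. Combining (5), (6) and Proposition 5.8,
$$\mathbb E\big(F_{P_{\nu_s}}(\hat M)-F^*_{P_{\nu_s}}\big)\ge\alpha t^2\big(\mathbb E\,\mathrm{var}(\hat\nu)-\mathbb E_s\mathrm{var}(\nu_s)\big)\ge\alpha t^2\Big(\frac{\kappa^2}4-\frac{tn}{2m^3}\Big).$$
Choose $t=\min\{1,\kappa^2m^3/(4n)\}$. The right-hand side is then at least $\alpha t^2\kappa^2/8$, and some $s$ attains this bound. Since $m\ge c_5\log N$, the theorem follows. ∎

### 5.3 Proof of Theorem 3.1: sample complexity

The lower bound is Theorem 3.4. For the upper bound, apply Theorem 3.3 with $k=\lfloor(n/(c_3\log^3N))^{1/9}\rfloor$ when this integer is positive. Otherwise use $\mathcal R(N,n)\le1$. ∎

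## 6. Conclusion

We have shown that $\log^3N$ is the order of the sample size needed to learn a GW or FGW barycenter of graphs with $N$ nodes. The upper bound needs no regularity of the population and no bound on the feature dimension, and the lower bound holds for simple graphs. The optimal dependence on the accuracy remains open, between $\varepsilon^{-1/2}$ and $\varepsilon^{-9}$ in our bounds, and we have not optimized the constants. The analysis also leaves open the sample complexity of the empirical barycenter, and that of estimators restricted to exactly $N$ nodes.

## References

1. S. Aaronson, R. Impagliazzo, D. Moshkovitz. AM with multiple Merlins. *CCC*, 2014.
2. A. Ahidar-Coutrix, T. Le Gouic, Q. Paris. Convergence rates for empirical barycenters in metric spaces: curvature, convexity and extendable geodesics. *Probab. Theory Relat. Fields*, 2020.
3. S. Arora, A. Frieze, H. Kaplan. A new rounding procedure for the assignment problem with applications to dense graph arrangement problems. *Math. Program.*, 2002.
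4. F. Beier, R. Beinert, G. Steidl. Multi-marginal Gromov-Wasserstein transport and barycentres. *Inf. Inference*, 2023.
5. S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.
6. M. Blum, M. Luby, R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *J. Comput. Syst. Sci.*, 1993.
7. J. Breitung, T. Gervens, J. Pörzgen. Graph distortion distances, Gromov-Hausdorff and the hardness of Gromov-Wasserstein. arXiv:2610.16926.
8. L. Brogat-Motte, R. Flamary, C. Brouard, J. Rousu, F. d'Alché-Buc. Learning to predict graphs with Fused Gromov-Wasserstein barycenters. *ICML*, 2022.
9. J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.
10. N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
11. H. Chen, R. Cramer. Algebraic geometric secret sharing schemes and secure multi-party computations over small fields. *CRYPTO*, 2006.
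12. D. Dvinskikh. Stochastic approximation versus sample average approximation for Wasserstein barycenters. arXiv:2001.07697.
13. A. Garcia, H. Stichtenoth. On the asymptotic behaviour of some towers of function fields over finite fields. *J. Number Theory*, 1996.
14. O. Goldreich, A. Wigderson. Robustly self-ordered graphs: constructions and applications to property testing. *CCC*, 2021.
15. E. Kolaczyk, L. Lin, S. Rosenberg, J. Walters, J. Xu. Averages of unlabeled networks: geometric characterization and asymptotic behavior. *Ann. Statist.*, 2020.
16. T. Le Gouic, Q. Paris, P. Rigollet, A. Stromme. Fast convergence of empirical barycenters in Alexandrov spaces and the Wasserstein space. arXiv:1908.00828.
17. P. K. Leung, R. Okada, S. L.-H. Wong. Sample complexity for the 2-Gromov-Wasserstein distance. arXiv:2607.27514.
18. F. Mémoli. Gromov-Wasserstein distances and the metric approach to object matching. *Found. Comput. Math.*, 2011.
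19. D. Mixon, T. Needham, N. Willey. Certifiably correct Fréchet means in orbit spaces. arXiv:2610.24191.
20. G. Peyré, M. Cuturi, J. Solomon. Gromov-Wasserstein averaging of kernel and distance matrices. *ICML*, 2016.
21. H. Stichtenoth. *Algebraic Function Fields and Codes*, 2nd ed. Springer, 2009.
22. K.-T. Sturm. The space of spaces: curvature bounds and gradient flows on the space of metric measure spaces. *Mem. Amer. Math. Soc.*, 2023.
23. T. Vayer, L. Chapel, R. Flamary, R. Tavenard, N. Courty. Fused Gromov-Wasserstein distance for structured objects: theoretical foundations and mathematical properties. arXiv:1811.02834.
24. Z. Zhang, Z. Goldfeld, Y. Mroueh, B. Sriperumbudur. Gromov-Wasserstein distances: entropic regularization, duality and sample complexity. *Ann. Statist.*, 2024.
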